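# Near-Optimal Broadcast Scheduling for Coded Multicast in Geometric Wireless Networks with Arbitrary Density and Bounded Local Traffic

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much of the capacity region of a wireless network with broadcast advantage and intra-session network coding can be reached efficiently under primary interference. Published guarantees decay as the node degree and the number of sinks grow. We remove this dependence for networks in the plane in which short links run at the peak rate, the range is bounded, and the nonzero rates have bounded ratio. We assume that the sessions active in any one neighborhood have bounded total rate, which always holds for a fixed number of sessions. We prove that a backbone with a constant number of relays per unit area, chosen without knowledge of the sources and sinks, retains a fraction $1-\epsilon$ of every such feasible rate vector. This gives a polynomial-time approximation scheme for the multicast capacity. For connected networks with bidirectional links, it also gives a near-optimal distributed back-pressure algorithm with a constant number of communication rounds per slot. Exact computation is NP-hard, and unless P = NP there is no approximation scheme if any one of the three network assumptions or the traffic assumption is dropped.**

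***Index Terms*—Broadcast advantage, network coding, primary interference, distributed scheduling, topology control, approximation scheme.**

## I. Introduction

Wireless multicast benefits from the fact that one transmission reaches many neighbors, and from coding at the relays. Cui, Chen and Ho [1] combined both effects in a cross-layer design under the primary interference model [2]. Their design is optimal if a maximum weighted hypergraph matching is found in every slot, which is NP-hard. Their distributed algorithms guarantee a fraction $\max\{1/K,1/\kappa\}$ of the capacity region, where $K$ is the largest hyperedge size and $\kappa-1$ is the largest number of sinks in a session. The guarantee therefore vanishes in dense networks with large multicast groups, although their simulations indicate that broadcast helps most when the group is large.

This paper shows that nearly the whole capacity region can be reached efficiently in geometric networks with a fixed number of sessions, at any density and with any number of sinks. Cutting the plane into blocks does not suffice for this. Primary interference allows arbitrarily many simultaneous transmissions in one block, and the matching problem is hard to approximate even when all nodes hear each other.

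We instead prove that almost all hypergraph matchings are unnecessary. Normalize the peak rate to 1. We assume that links of length at most 1 have rate 1, that no link is longer than $\Delta$, and that every link has rate at least $1/R$. Subject to these conditions the links and their rates are arbitrary, so obstacles and static fading are allowed. Let $X$ bound the total rate of the sessions active in any disk of diameter 1. With $M$ sessions, $X=M$ covers the entire capacity region. We obtain the following results.

1. A backbone with $O(\Delta^{12}R^2X^2\epsilon^{-7})$ nodes per unit area can do all the relaying, at a loss of a fraction $\epsilon$ of each rate (Theorem 1). One backbone serves every choice of sources and sinks.
2. In a connected network with bidirectional links, back-pressure on this backbone achieves a fraction $1-3\epsilon$ of each such rate vector, using $O(\Delta^2/\epsilon^2)$ communication rounds per slot (Theorem 2).
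3. The capacity of a multicast session can be computed within a factor $1-2\epsilon$ in time $C(\epsilon,\Delta,R)$ times a fixed polynomial (Theorem 3).
4. Unless P = NP, the error $\epsilon$ cannot be removed, and none of the four assumptions can be dropped (Theorem 4). Two of these reductions use one-way links.

The constants are large, so the results determine what is computable in polynomial time and do not yet give a practical protocol.

Section II discusses earlier work and Section III gives the model. Section IV constructs the backbone, and Section V uses it for scheduling. Section VI contains the hardness results, and Section VII concludes.

## II. Related Work

Multicast with network coding achieves the min-cut bound [3]. Ho and Viswanathan [4] extended back-pressure [5] to coded multicast, and [1] added rate control and distributed link scheduling. Other work on broadcast scheduling gives conflict graph formulations and heuristics [6], [7]. General set packing algorithms continue to improve [8], but their ratios decay with the hyperedge size. Cai and Yeung [9] study the single-session capacity of acyclic unit-rate networks in the same interference model. They give a linear program over all hypergraph matchings, and bounds or exact values for special topologies.

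For unicast links, constant-overhead scheduling can approach capacity under primary interference [10]. Shifting [11] and related partitions give approximation schemes for geometric networks [12]–[14]. These methods need a tractable problem inside each block, which is obtained when the density or the interference model limits the number of simultaneous transmissions, or when the problem is an ordinary matching. Our contribution is the reduction to bounded density.

Sparse backbones are widely used to save energy [15], [16], but we know of no earlier one that provably preserves coded multicast capacity. Our proof borrows four ideas. Marking a matching between two cells, together with some neighbors of its endpoints, was used for long paths in unit disk graphs [17]. Proposition 3 adapts Lovász's theorem that the in-degree of a node can be reduced to its connectivity from the root [18]. It also uses the wrap-around rule of [19]. Proposition 5 uses two-phase load balancing [20].

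## III. Preliminaries

### A. Network Model

The network is a set $\mathcal N$ of $n$ points in the plane with fixed rates $r_{ij}\in[0,1]$. The pair $(i,j)$ is a link if $r_{ij}>0$. Rates need not be symmetric. As in [1], a hyperarc $(i,J)$ is a lossless broadcast from its tail $i$ to a nonempty set $J$ of heads, at rate $r_{iJ}=\min_{j\in J}r_{ij}>0$.

*Definition 1 (**geometric network**):* For positive integers $\Delta$ and $R$, the network is $(\Delta,R)$-geometric if

- **(G1)** $r_{ij}=1$ whenever $\|i-j\|\le1$;
- **(G2)** $r_{ij}=0$ whenever $\|i-j\|>\Delta$;
- **(G3)** every nonzero rate is at least $1/R$.

Unit disk and quasi unit disk networks are examples.

### B. Network Coding

There are $M$ sessions, and coding is done within each session. Session $m$ has disjoint nonempty sets $\mathcal S_m$ of sources and $\mathcal T_m$ of sinks. Source $s$ multicasts at rate $x^{ms}$, and $x^m=\sum_sx^{ms}$.

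A *schedule* is a set of node-disjoint hyperarcs, each labeled with a session. A *plan* of length $T$ is a piecewise constant assignment of schedules to $[0,T]$. Random choices in a plan stand for time sharing among their outcomes. The capacity $f^m_{iJ}$ is the rate of $(i,J)$ times the time for which it carries session $m$.

A plan *supports* $x$ if, for all $m$, $s\in\mathcal S_m$ and $t\in\mathcal T_m$, there is a flow $g^{mst}$ of value $x^{ms}$ from $s$ to $t$, with

$$\sum_{s\in\mathcal S_m}\sum_{j\in J}g^{mst}_{iJj}\le f^m_{iJ}.\tag{1}$$

The capacity region $\Lambda$ of [1] consists of the vectors supported by plans of length 1. If a plan of length $T$ supports $x$, then $x/T\in\Lambda$.

Say that $(i,J)$ *enters* a set $Y$ if $i\notin Y$ and $J\cap Y\ne\emptyset$. Join a supersource to each $s\in\mathcal S_m$ by an arc of capacity $x^{ms}$. By the max-flow min-cut theorem, a plan supports $x$ exactly when, for every $m$ and every $Y$ that meets $\mathcal T_m$,

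$$c^m(Y):=\sum_{s\in\mathcal S_m\cap Y}x^{ms}+\sum_{(i,J)\text{ enters }Y}f^m_{iJ}\ \ge\ x^m.\tag{2}$$

The function $c^m$ is submodular.

*Definition 2 (**local traffic**):* A session is active in a region if one of its hyperarcs has a node there. The set $\Lambda(X)$ consists of the vectors supported by a plan of length 1 in which the sessions active in any closed disk of diameter 1 have total rate at most $X$.

We take $X$ to be a positive integer. The set $\Lambda(X)$ contains every $x\in\Lambda$ with $\sum_mx^m\le X$. A sink receives at rate at most 1, so $x^m\le1$ and $\Lambda(M)=\Lambda$.

### C. Path-Loss Models

Suppose instead that the nodes are distinct and $r_{ij}=\psi(\|i-j\|)$. Here $\psi$ is nonincreasing, positive on an interval $(0,d_1]$, and zero beyond it. This includes the unbounded rate function simulated in [1].

*Proposition 1:* Given $\epsilon\in(0,1)$ and $Z>0$, the rates can be capped so that $(1-\epsilon)x$ remains feasible for every feasible $x$ of total rate at most $Z$. After a change of units, the capped network is geometric, with parameters depending only on $\psi,\epsilon,Z$. If $\psi$ is bounded, the bound $Z$ is not needed.

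*Proof:* Any cap $\bar r<\sup\psi$ gives (G1)–(G3) after rescaling. If $\psi$ is bounded, take $\bar r=(1-\epsilon)\sup\psi$.

Otherwise take $\bar r=12Z/\epsilon$, and consider the components formed by links of rate at least $\bar r$. Each contains its Euclidean minimum spanning tree, which has degree at most 6. Twelve intervals of length $Z/\bar r$ therefore give every tree edge capacity $x^m$ for every session in both directions. Append them to the plan. A cut that splits a component now satisfies (2). Any other cut is entered only by hyperarcs whose rates are unchanged. The new length is $1+\epsilon$. □

## IV. A Backbone for Broadcast and Network Coding

### A. Construction

Partition the plane into half-open square *cells* of side $1/2$. Nodes in one cell communicate at rate 1. Two cells are *neighbors* if their indices differ by at most $2\Delta$ in each coordinate. Every link joins neighbors, and a cell has $D=(4\Delta+1)^2$ neighbors, including itself.

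*Definition 3 (**backbone schedule**):* Given $\mathcal B\subseteq\mathcal N$, a backbone schedule is one in which every node $v\notin\mathcal B$ obeys two rules.

- It transmits only sessions of which it is a source, and only to a single node of $\mathcal B$ in its own cell.
- It receives only sessions of which it is a sink, and only from nodes of $\mathcal B$ in its own cell.

Let $\Lambda_{\mathcal B}\subseteq\Lambda$ be the region achieved with backbone schedules. For $\epsilon\in(0,1)$, set

$$\delta=\frac1{\lceil15/\epsilon\rceil},\qquad k=\frac{4DRX}{\delta^3},\qquad p=\frac{2D^2k}{\delta}.\tag{3}$$

**Algorithm 1: Backbone selection.**

1. For every ordered pair $(Q,Q')$ of distinct neighboring cells, greedily build a matching of links from $Q$ to $Q'$, until it has $k$ links or is maximal. Call the pair *wide* if the matching has $k$ links. Otherwise call the endpoints of the matching *core* nodes.
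2. For every core node $u$ and every neighboring cell $Q$ other than its own, form two lists of $\min\{p,|Q|\}$ nodes $j\in Q$: those with the largest $r_{uj}$, and those with the largest $r_{ju}$.
3. In every cell $Q$, choose a set $H_Q$ of $\min\{p,|Q|\}$ nodes.
4. Let $\mathcal B$ consist of all matching endpoints, all lists, and all sets $H_Q$.

The algorithm runs in polynomial time, and its choices in a cell depend only on the network within distance $O(\Delta)$. A cell contains at most $2Dk$ matching endpoints. Hence

$$|\mathcal B\cap Q|\le\beta:=p+2Dk+4D^2kp=O(\Delta^{12}R^2X^2\epsilon^{-7}).\tag{4}$$

Call a link *ordinary* if it lies in one cell or belongs to a wide pair. By maximality, every other link has a core endpoint.

### B. Virtual Hubs

Fix $x\in\Lambda(X)$ and a plan as in Definition 2. Discard sessions of rate zero. We first move all relaying outside $\mathcal B$ to imaginary hubs with unlimited radios. We then reduce the number of radios, and finally replace the hubs by real nodes.

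Give every cell $Q$ with at least $k$ nodes a hub $h_Q$, and write $h(v)$ for the hub of the cell of $v$. Both cells of a wide pair have hubs, as does every cell that contains a node outside $\mathcal B$.

A *hub plan* is a plan on nodes and hubs in which a hub may take part in any number of hyperarcs at once. Each hyperarc has a nominal rate in $[1/R,1]$, which does not exceed the rate of any real link that it uses. Hub $h_Q$ handles only sessions active in $Q$ in the original plan. Nodes outside $\mathcal B$ obey Definition 3, with their own hub as their only partner.

An occurrence of $h_Q$ in a hyperarc is a *port*. We allow four kinds, each with a *pool* of backbone nodes in $Q$.

| Port | Role of $h_Q$ | Pool |
|---|---|---|
| Uplink | Head of a hyperarc whose tail is a node of $Q$ | $H_Q$ |
| Downlink | Tail of a hyperarc whose heads are nodes of $Q$ | $H_Q$ |
| Trunk | End of a link of rate $1/R$ between the hubs of a wide pair | The $k$ matching endpoints in $Q$ |
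| Core | Head of a hyperarc from a core node $u\notin Q$, or tail of a link to $u$ | The corresponding list of $u$ |

A core port is allowed only if $|Q|>p$ and every node of its pool supports the nominal rate. A core node is in one hyperarc at a time, so a hub has at most $2D^2k=\delta p$ core ports at a time.

*Proposition 2:* Some hub plan of length 1 supports $x$, uses only unicast downlinks, and gives each hub at most $2DRX$ trunk ports at a time.

*Proof:* For each wide pair, run $RX$ parallel trunk links throughout $[0,1]$. Their total capacity is $X$, so each session active in both cells can be given capacity $x^m$.

Replace each original hyperarc $(i,J)$ as follows, keeping its time, session and rate.

- If $i\in\mathcal B$, keep the heads in $\mathcal B$. Replace a head $j\notin\mathcal B$ by $h(i)$ if $(i,j)$ is ordinary, and by $h(j)$ otherwise.
- If $i\notin\mathcal B$, delete the hyperarc. Give each head $j\in\mathcal B$ a unicast link from $h(j)$ if $(i,j)$ is ordinary, and from $h(i)$ otherwise.

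In both non-ordinary cases, the endpoint in $\mathcal B$ is a core node, and the other endpoint was left off its list. The list therefore has $p$ nodes with at least the required rate, so the core port is allowed.

The nodes outside $\mathcal B$ are now idle. Since the original rates are at most 1, every node $v$ satisfies

$$\sum_{m:\,v\in\mathcal S_m}x^{mv}+\sum_{m:\,v\in\mathcal T_m}x^m\le1.$$

Give each $v\notin\mathcal B$ uplinks and downlinks of these durations, at rate 1 and at disjoint times.

Fix a session and a sink, and decompose the original flow into paths. On each path, replace every $v\notin\mathcal B$ by $h(v)$. Each step can then be made with the replacement described above, a trunk link, both, or neither. In particular, a step between two nodes outside $\mathcal B$ is ordinary and needs at most a trunk link. Add the initial uplink and the final downlink where needed, and remove cycles.

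Each path uses each trunk at most once, so a trunk carries at most $x^m$. Every replacement hyperarc carries no more than the original one did. Thus (1) holds. □

Many nodes may still address a hub at once, and their transmissions may serve different sinks. With coding, the hub needs only a bounded part of them.

*Proposition 3:* At the cost of increasing the length to $1+\delta$, we may also require that each hub has at most $RX/\delta$ uplink ports at a time.

*Proof:* Fix a hub $h$ and a session $m$, and write $c=c^m$. Let $\phi$ be a maximum flow from the supersource to $h$, with nothing leaving $h$. Its value is $\lambda\le x^m$, and some set $U\ni h$ has $c(U)=\lambda$.

Split each hyperarc of the session in time, so that each piece either carries $\phi$ at full rate to one head or carries none of it. Delete the head $h$ from every piece that does not carry $\phi$ to $h$. Let $c'$ be the new cut function.

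Cuts that omit $h$ are unchanged. Let $Y$ contain $h$ and a sink. Since $\phi$ is still feasible,

$$c'(Y\cap U)\ge\lambda\ge c'(U).$$

A piece that entered $Y\cup U$ and lost the head $h$ also entered $U$. Since $U$ is a minimum cut, that piece carries $\phi$ to a head in $U$, and it keeps this head. Hence $c'(Y\cup U)=c(Y\cup U)$. By submodularity,

$$c'(Y)\ge c'(Y\cup U)+c'(Y\cap U)-c'(U)\ge c(Y\cup U)\ge x^m.\tag{5}$$

Apply this operation to all hubs and sessions in turn. Later operations only delete heads. The hyperarcs into any one hub then have total capacity at most $X$, and so total duration at most $RX$. Thus the times at which more than $RX/\delta$ of them are active have measure at most $\delta$.

At those times, remove the uplink ports of the hub. Replace each by a unicast link of rate 1 and the same capacity, in an appended interval of length $\delta$. This reduces no cut. Each node needs time at most $\delta$ for these links, and each cell needs total time at most $X$.

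Lay the links of a cell end to end, keeping those of each node consecutive. Cut the line into at most $X/\delta$ segments of length $\delta$, and run the segments in parallel. No node is used twice at once. Different cells share the appended interval. □

*Proposition 4:* Some hub plan of length $1+2\delta$ supports $(1-\delta)x$ and gives each hub at most $\delta k$ ports at a time, apart from core ports.

*Proof:* Start from Proposition 3 and fix a hub $h_Q$. For $v\in Q$, let $a_v^m$ be the smaller of $x^m$ and the total capacity of the session-$m$ downlinks to $v$. Put $a_v=\sum_ma_v^m$.

Remove the downlinks, and append an interval of length $\delta$, common to all hubs. Node $v$ listens during this interval and during its former downlinks, for a total time of at least $a_v+\delta$.

The hub operates $X/\delta$ *banks*, each with $1/\delta$ radios broadcasting at rate 1. Each bank independently carries an active session $m$ with probability $x^m/X$, and is otherwise idle. A listening node $v$ independently accepts each bank that carries $m$ with probability $a_v^m/x^m$. It tunes to a uniformly chosen radio in a uniformly chosen accepted bank, if there is one.

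Suppose $a_v>0$. A bank is accepted with probability $a_v/X$, so some bank is accepted with probability at least

$$1-e^{-a_v/\delta}\ge\frac{a_v}{a_v+\delta}.$$

The chosen bank then carries $m$ with probability $a_v^m/a_v$. Hence $v$ receives session $m$ for time at least $a_v^m$.

Listeners that share a radio count only once in a cut, so we must bound such sharing. Fix $m$ and a set $Y\not\ni h_Q$, and let $\Gamma$ be the former contribution of this hub's downlinks to $c^m(Y)$. Choose numbers $0\le u_v\le a_v^m$ for $v\in Y\cap Q$, with sum $\min\{x^m,\Gamma\}$.

For every node and bank, draw the acceptance and the radio choice in advance. If $v\in Y\cap Q$ accepts a bank that carries $m$, *tag* it at that bank with independent probability $u_v/a_v^m$. Then $v$ listens to a bank at which it is tagged for time at least $u_v$.

Condition on $v$ doing so at a given bank and radio. The draws of the other nodes at that bank are unaffected. The probability that another node is tagged there and drew the same radio is therefore at most

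$$\delta\sum_{v'}\frac{u_{v'}}{x^m}\le\delta.$$

Tagged listeners without such a collision use distinct radios. The new downlinks thus contribute at least $(1-\delta)\min\{x^m,\Gamma\}$ to the cut.

Truncating some nonnegative terms of (2) at $x^m$ leaves the sum at least $x^m$. So after this change at all hubs, (2) holds for $(1-\delta)x$. The number of non-core ports is at most

$$2DRX+RX/\delta+X/\delta^2\le\delta k.$$

This proves the proposition. □

### C. Replacing the Hubs

A cell need not contain an idle node, since all its nodes may be busy sinks. We therefore borrow a little time from many nodes.

*Proposition 5:* Some plan of backbone schedules, of length at most $(1+2\delta)(1+8\delta)$, supports $(1-\delta)(1-4\delta)x$.

*Proof:* Take the plan of Proposition 4, of length $T=1+2\delta$. At each time, every port draws a *substitute* uniformly from its pool. The two ports of a trunk link draw the two ends of one matching link. Different hyperarcs draw independently.

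Non-core pools have at least $k$ nodes, and core pools have $p$ nodes. A given node is therefore drawn with probability at most $\delta k/k+\delta p/p=2\delta$.

Cancel the own role of every node that is drawn. Cancel every port whose substitute was also drawn by another port. Delete the canceled heads, and delete the hyperarcs that have a canceled tail or no head. The result is a backbone schedule, and the choice of pools guarantees the nominal rates.

Two ports of one hub belong to different hyperarcs, so they draw independently. Each participant is therefore canceled with probability at most $2\delta$. For a hyperarc piece $e$ and a head $j$, the tail and $j$ both survive with some probability $\sigma_{ej}\ge1-4\delta$.

Fix a session and a sink. Let $g_{ej}$ be the flow in the hub plan, summed over sources, and let $f_e$ be the capacity of the piece. Whenever the pair survives, send flow to $j$ or its substitute on a fraction

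$$\frac{g_{ej}}{f_e}\cdot\frac{1-4\delta}{\sigma_{ej}}$$

of the nominal capacity. These fractions sum to at most 1 over $j$, and they deliver exactly $(1-4\delta)g_{ej}$.

Flow is conserved at nodes in their own roles. The flow that entered $h_Q$ now arrives at substitutes in $Q$, and an equal amount leaves from substitutes in $Q$. It remains to connect the two.

Let $\theta_w^{m,\mathrm{in}}$ and $\theta_w^{m,\mathrm{out}}$ be the times for which $w\in Q$ receives and sends session $m$ as a substitute. For every $z\in H_Q$, add session-$m$ links $w\to z$ and $z\to w$ of durations $\theta_w^{m,\mathrm{in}}/|H_Q|$ and $\theta_w^{m,\mathrm{out}}/|H_Q|$. No link is needed when $z=w$. Each substitute spreads its incoming flow evenly over $H_Q$, and collects its outgoing flow evenly from $H_Q$. This restores conservation, and the same links work for every sink.

A node is busy on these links for time at most $2\delta T$ in the role of $w$. In the role of $z$, its time is at most the total port time of the hub divided by $|H_Q|$. This is also at most $2\delta T$, because $|H_Q|\ge k$, and $|H_Q|=p$ if there are core ports.

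The links fit into an appended interval of length $8\delta T$. Indeed, place them one at a time. The ends of a new link of duration $d$ are together busy for at most $8\delta T-2d$, which leaves enough common free time. □

*Theorem 1:* In a $(\Delta,R)$-geometric network, Algorithm 1 selects at most $\beta$ nodes per cell, and for every collection of sessions,

$$(1-\epsilon)\Lambda(X)\subseteq\Lambda_{\mathcal B}\subseteq\Lambda.\tag{6}$$

In particular, $(1-\epsilon)\Lambda\subseteq\Lambda_{\mathcal B}$ if there are at most $X$ sessions.

*Proof:* The size bound is (4). Rescale the plan of Proposition 5 to length 1, and note that

$$\frac{(1-\delta)(1-4\delta)}{(1+2\delta)(1+8\delta)}\ge1-15\delta\ge1-\epsilon.$$

This gives (6). □

## V. Link Scheduling

### A. Problem Formulation

A *service* is a backbone schedule together with the following choices. For each hyperarc $(i,J)$ of session $m$ and each sink $t\ne i$, choose at most one pair $(s,j)$ with $s\in\mathcal S_m$, $i\in\mathcal B\cup\{s\}$ and $j\in J\cap(\mathcal B\cup\{t\})$. The service vector $\mu$ has $\mu^{mst}_{ij}=r_{iJ}$ for the chosen tuples, and is zero elsewhere. Let $\mathcal P$ be the convex hull of these vectors.

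Nodes outside $\mathcal B$ cannot relay, and the nonzero extreme points of (1) are single choices. Hence $y\in\Lambda_{\mathcal B}$ exactly when some $\mu\in\mathcal P$ forms, for every $(m,s,t)$, a flow of value $y^{ms}$ from $s$ to $t$. Given weights $\omega^{mst}_{ij}$, the scheduling problem is to approximate

$$W^*=\max_{\mu\in\mathcal P}\langle\omega,\mu\rangle.\tag{7}$$

### B. Block Algorithm

Put $\ell=\lceil8\Delta/\epsilon\rceil$ and $b=\ell^2\beta$.

**Algorithm 2: Scheduling in one slot.**

1. Draw $a$ uniformly from $\{0,\dots,\ell-1\}$, using shared randomness.
2. Group the cells into blocks of $\ell\times\ell$ cells, shifted by $(a,a)$.
3. In each block, find and activate a maximum weight service among those that use only nodes of the block.

*Proposition 6:* Algorithm 2 has expected weight at least $(1-\epsilon)W^*$. Its computation time is $(M+b)^{O(b)}$ times a polynomial of fixed degree in the input size.

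*Proof:* A hyperarc spans at most $4\Delta+1$ consecutive cell indices in each coordinate. It therefore meets two blocks for at most $8\Delta\le\epsilon\ell$ values of $a$. Every hyperarc in an optimal service has nonnegative weight. Deleting those that meet two blocks proves the first claim.

A block has at most $b$ backbone nodes. Enumerate their roles. Each one is idle, transmits a specified session, listens to a specified backbone transmitter, or waits for a source outside $\mathcal B$. There are at most $(M+b+2)^b$ patterns. Outside nodes use links of rate 1, so a pattern determines the rate of every hyperarc.

Fix a pattern. The weight of a hyperarc is a sum over sinks of the best choice for that sink. Adding an outside node $v$ as a head changes only the term with $t=v$. Thus $v$ has a best gain $\gamma_v\ge0$ from listening, independent of what other outside nodes do.

Alternatively, $v$ may transmit to a waiting backbone node, using its best session for that link and giving up $\gamma_v$. The best set of such transmissions is a maximum weight bipartite matching. Each pattern is therefore optimized in polynomial time. □

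### C. Distributed Cross-Layer Design

In this subsection the network is connected and, as in [1], $r_{ij}>0$ implies $r_{ji}>0$. In one communication round, neighbors exchange control messages, which may list many queue lengths. As in [1], we do not model collisions of control messages.

Keep a virtual queue $q_i^{mst}$ at each $i\in(\mathcal B\cup\{s\})\setminus\{t\}$, initially empty, and put $q_t^{mst}=0$. Let $N_q$ be the number of queues. In each slot, run Algorithm 2 with $\omega^{mst}_{ij}=q_i^{mst}-q_j^{mst}$. The virtual transmissions are implemented by random linear coding as in [1], [4].

For rate control, let $U=\sum U_{ms}$ be a sum of concave nondecreasing utilities, each continuous on $[0,1]$ with the value $-\infty$ allowed at 0. Given a stepsize $\gamma>0$, source $s$ admits

$$x^{ms}(\tau)\in\arg\max_{0\le z\le1}\Big\{U_{ms}(z)-\gamma z\sum_tq_s^{mst}(\tau)\Big\}.\tag{8}$$

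*Theorem 2:* In a connected $(\Delta,R)$-geometric network with bidirectional links, the design uses $O(\Delta^2/\epsilon^2)$ rounds per slot. Let $\epsilon<1/3$ and $x\in(1-3\epsilon)\Lambda(X)$.

(a) Suppose the arrivals are independent over slots, lie in $[0,1]$ and have mean $x$. Then the time average of the expected largest queue is at most $5nRN_q/(2\epsilon)$.

(b) Suppose the arrivals follow (8) and $U(x)$ is finite. Then the queues have bounded expected time average, and the expected average admitted rate $\bar x(T)$ over $T$ slots satisfies $U(\bar x(T))\ge U(x)-5\gamma N_q/2$.

*Proof:* Each connected component of a block decides separately. A shortest path in it has at most two nodes per cell, so its diameter is at most $2\ell^2$. Collecting the queue lengths at a leader and announcing the result takes $O(\ell^2)$ rounds.

The rest is the drift argument of [5], [21]. Multiplying flow conservation by the queue lengths gives $\sum_{m,s,t}y^{ms}q_s^{mst}\le W^*$ for all $y\in\Lambda_{\mathcal B}$. By Theorem 1,

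$$\sum_{m,s,t}x^{ms}q_s^{mst}\le\frac{1-3\epsilon}{1-\epsilon}W^*\le(1-2\epsilon)W^*.\tag{9}$$

The backbone meets every nonempty cell and contains a link between any two linked cells, so it is connected. Each queue therefore has a permitted path to its sink. Some link of this path has a queue difference of at least $1/n$ times that queue. Hence

$$W^*\ge\frac{\max q_i^{mst}}{nR}.\tag{10}$$

Let $L=\frac12\sum(q_i^{mst})^2$. In a slot, a queue loses at most 1 and gains at most 2. If $x(\tau)$ is the mean arrival vector given the queues, Proposition 6 yields

$$E[L(\tau+1)-L(\tau)\mid q]\le\tfrac52N_q+\sum_{m,s,t}x^{ms}(\tau)q_s^{mst}-(1-\epsilon)W^*.\tag{11}$$

In case (a), (9) bounds the right side by $\frac52N_q-\epsilon W^*$. Sum over $\tau$ and apply (10).

In case (b), (8) and (9) bound it by

$$\tfrac52N_q-\epsilon W^*+\big(U(x(\tau))-U(x)\big)/\gamma.$$

Summing and applying Jensen's inequality gives the utility bound. Since $U(x(\tau))\le U(\mathbf 1)$, the same sum bounds the average of $W^*$, and (10) then bounds the queues. □

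### D. Computing the Capacity

*Theorem 3:* Given a $(\Delta,R)$-geometric network with rational data and a rational vector $w\ge0$, one can find $x\in\Lambda$ with

$$\langle w,x\rangle\ge(1-2\epsilon)\sup_{y\in\Lambda(X)}\langle w,y\rangle$$

in deterministic time $(M+b)^{O(b)}$ times a polynomial of fixed degree. For $M=X=1$, this is an approximation scheme for the multicast capacity, with any number of sinks and any density.

*Proof:* Let $\mathcal P_a$ be the convex hull of the services that respect the blocks of shift $a$, and let $\bar{\mathcal P}=\frac1\ell\sum_a\mathcal P_a$. This polytope is closed under decreasing coordinates within the nonnegative orthant. The counting in Proposition 6 therefore gives $(1-\epsilon)\mathcal P\subseteq\bar{\mathcal P}\subseteq\mathcal P$.

Running step 3 of Algorithm 2 for every $a$ optimizes any linear function over $\bar{\mathcal P}$ exactly. For rational polytopes with vertices of bounded encoding length, optimization and separation are equivalent in oracle-polynomial time [22]. We can thus maximize $\langle w,x\rangle$ subject to $\mu\in\bar{\mathcal P}$ and flow conservation. The feasible vectors $x$ lie in $\Lambda$, and by Theorem 1 they include $(1-\epsilon)^2\Lambda(X)$. □

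## VI. Hardness Results

We use two known gap problems.

- *Set splitting* [23]. For every $\eta>0$, it is NP-hard to distinguish families of 4-element sets that can all be split by one 2-coloring from families in which every 2-coloring splits at most a fraction $7/8+\eta$.
- *Three-dimensional matching* [24]. Let $E\subseteq A_1\times A_2\times A_3$, where $|A_1|=|A_2|=|A_3|=\nu$ and every element lies in at most $d$ triples. For some constants $d$ and $\eta_0>0$, it is NP-hard to distinguish instances with a perfect matching from those in which every matching has at most $(1-\eta_0)\nu$ triples.

*Theorem 4:* The following statements hold. Parts (a)–(c) have one session with one source, and parts (a) and (b) use one-way links.

(a) For an absolute constant $\Delta$, it is NP-hard to decide whether a $(\Delta,1)$-geometric network has capacity 1.

(b) If (G1) or (G2) is dropped, it is NP-hard to approximate the capacity within any constant factor above $15/16$, even with unit rates.

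(c) If (G3) is dropped, it is NP-hard to approximate the capacity within some constant factor below 1.

(d) With unrestricted traffic, it is NP-hard to approximate $\max_{x\in\Lambda}\sum_mx^m$ within some constant factor below 1, even when all nodes lie in one cell.

*Proof:* (a) Take a set splitting instance. The source feeds the roots of two binary out-trees $F_0$ and $F_1$. A *selector* is a node with one incoming link from each tree, whose depth has the same parity in both. For each element $u$, a selector of even depth is the root of a further binary out-tree $T_u$.

Each set has two sinks. The first is fed by a private even leaf of $T_u$ for each of its four elements $u$. The second is fed in the same way by odd leaves. Each such leaf also feeds a *test sink*, whose only other in-neighbor is a new selector with the parity of the leaf.

A set sink with its leaves, test sinks and new selectors forms a gadget of 13 nodes. Every link outside the gadgets may be subdivided an even number of times. The degrees are bounded, so the network can be drawn on a grid of polynomial size, with nodes more than 1 apart and links of bounded length. Paths may cross, because (G1) then forces no links.

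Suppose a coloring splits all sets. Use two slots of length $1/2$, and send stream $c\in\{0,1\}$ to the root of $F_c$ in slot $c$. An even node carrying stream $c$ listens in slot $c$ and transmits in the other slot, and an odd node does the reverse. Let $T_u$ carry the stream given by the color of $u$. Let each new selector carry the stream that its leaf lacks. Every sink receives both streams, so the rate is 1.

Conversely, suppose the rate is 1. A relay forwards at most $1/2$, so both in-neighbors of each test sink forward exactly $1/2$. Every node on the path from the root of $T_u$ to such a leaf thus listens half the time and transmits half the time. Below the root, it transmits exactly when its parent does not. Pick a time inside an interval of the plan, and color $u$ according to whether the root of $T_u$ is transmitting. Both sinks of every set must be receiving, so every set is split.

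(b) Link the source to one relay for each element. For each set $e$, link its four relays to a sink $t_e$. If a coloring splits all sets, the two color classes alternate between listening and transmitting, which gives rate 1.

In any plan, let $S$ be the set of transmitting relays at a uniformly random time. The cut $\{t_e\}$ is entered only when $e\cap S\ne\emptyset$. The cut $e\cup\{t_e\}$ is entered only when $e\not\subseteq S$. Each is entered at rate at most 1, so

$$2x\le1+\Pr[S\text{ splits }e].$$

Averaging over $e$ gives $x\le15/16+\eta/2$ in the negative case. Placing all nodes in one cell violates only (G1), and placing them far apart violates only (G2).

(c) Take a matching instance with $|E|>\nu$, and put $\zeta=\nu^{-2}$. Form five clusters of diameter at most 1, at mutual distances between 2 and a constant. They are a copy $E'$ of $E$, the set $E$ itself, and $A_1,A_2,A_3$. One node of $E'$ is the source, and each $A_i$ contains one sink. Link each triple to its copy at rate $\zeta\nu/(|E|-\nu)$, and to its three elements at rate $\zeta$.

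Given a perfect matching, let its triples transmit for one time unit while the other triples listen to their copies. In further time $3\zeta\nu$, give capacity $\zeta\nu$ to a directed cycle through each cluster. By (2), the capacity is at least $\zeta\nu/(1+3/\nu)$.

Conversely, suppose rate $(1-\eta)\zeta\nu$ is supported. Let $S$ be the set of triples that are not receiving at a random time, and let $N_i(S)$ be the elements of $A_i$ that they cover. The cut $\mathcal N\setminus E'$ shows that the mean of $|S|$ is at most $(1+d\eta)\nu$. The cut $A_i$ shows that the mean of $|N_i(S)|$ is at least $(1-\eta)\nu$.

Let each covered element choose one triple of $S$ that covers it. The triples chosen three times form a matching of size at least $\sum_i|N_i(S)|-2|S|$. Some matching therefore has size at least $(1-(3+2d)\eta)\nu$. In the negative case this forces $\eta\ge\eta_0/(3+2d)$, which is a constant gap for large $\nu$.

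(d) Place $\mathcal N=A_1\cup A_2\cup A_3$ in one cell. For each triple $(u,v,w)$, create a session with source $u$ and sinks $v,w$. A perfect matching gives total rate $\nu$.

For one session, consider the four cuts $\{v\}$, $\{w\}$, $\mathcal N\setminus\{u,v\}$ and $\mathcal N\setminus\{u,w\}$. A unicast link enters at most two of them. The only hyperarc with two heads that enters all four is $(u,\{v,w\})$. Every other hyperarc therefore enters at most as many of these cuts as it has nodes.

By (2), $4x^m$ is at most the total node time used by session $m$, plus the time spent on $(u,\{v,w\})$. The node times of all sessions sum to at most $3\nu$, and the triples active at any one time form a matching. In the negative case,

$$4\sum_mx^m\le3\nu+(1-\eta_0)\nu,$$

so the total rate is at most $(1-\eta_0/4)\nu$. □

## VII. Conclusion

In geometric networks with bounded local traffic, high density and large multicast groups do not prevent near-optimal broadcast scheduling. A backbone of bounded density retains almost all of the coded capacity, and back-pressure on it attains that capacity with polynomial computation and local communication. Three questions remain open. The first is the smallest possible backbone density. The second is the best approximation ratio for unrestricted traffic. The third is whether one session admits an approximation scheme under an unbounded rate function when its rate has no fixed bound.
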